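Claude

*Autonomous unpublished manuscript*

# Projected Equations Beyond Diagonal Dominance: Sampling a Contracting Norm by Backtracking

**Abstract**

We study the approximation of the solution of $x=Ax+b$ by weighted projection on a subspace, where the weights are the state frequencies of a simulation. Bertsekas and Yu constructed simulations that make the projected mapping a contraction when the absolute row sums of $A$ are at most 1. We extend this result to all $A$ for which $|A|$ has spectral radius below 1, assuming that absolute row sums can be evaluated and that transitions can be sampled from any visited state.

Suppose that $|A|v\le\rho v$ for an *unknown* vector $v$ with components in $[1,\kappa]$. Given $\rho$, $\kappa$, and $\alpha\in(\rho,1)$, a backtracking procedure draws exact independent samples from weights that give contraction modulus $\alpha$ for every subspace. The expected cost per sample is $O\big(\kappa/(1-\rho/\alpha)^3\big)$, with no further dependence on the dimension.

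Among samplers that read rows of $A$ and do not use the subspace, the linear dependence on $\kappa$ is optimal. If the spectral radius of $|A|$ may exceed 1, such samplers must in the worst case read a constant fraction of the rows, even when nearly uniform contracting weights exist.

**Contents**

1. Introduction
2. Simulation with Backtracking
3. Contraction Properties
4. Lower Bounds
5. Nonlinear Equations and a Finite-Time Bound
6. Conclusions
7. References

## 1. INTRODUCTION

Let $A$ be an $n\times n$ matrix, let $b\in\Re^n$, and suppose that $n$ is too large for a fixed point $x^*$ of

$$T(x)=Ax+b$$

to be computed or stored. A standard remedy is to choose a subspace $S=\{\Phi r\mid r\in\Re^s\}$, where $\Phi$ has rank $s\ll n$, and to solve

$$\Phi r=\Pi T(\Phi r).\tag{1.1}$$

Here $\Pi$ is the projection on $S$ in the norm $\|x\|_\xi=(\sum_i\xi_ix_i^2)^{1/2}$, and $\xi$ is a positive probability vector. Temporal difference methods solve Eq. (1.1) with $s$-dimensional calculations, provided the indices $i$, called states, can be generated with frequencies $\xi_i$.

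The choice of $\xi$ is decisive. If $\|A\|_\xi\le\alpha<1$, then for every $S$ the mapping $\Pi T$ is a contraction, Eq. (1.1) has a unique solution $r^*$, and

$$\|x^*-\Phi r^*\|_\xi\le\frac{1}{\sqrt{1-\alpha^2}}\,\|x^*-\Pi x^*\|_\xi.\tag{1.2}$$

With other weights, Eq. (1.1) may have no solution.

Building on the work of Tsitsiklis and Van Roy [TsV97] in dynamic programming (DP), Bertsekas and Yu [BeY07], [BeY09] showed that suitable weights can be simulated without being computed. Their Prop. 1 in [BeY07] gives $\|A\|_\xi\le\alpha$ when $|A|\le\alpha P$, where $P$ is a transition matrix with positive invariant distribution $\xi$. Their Props. 2 and 3 treat borderline cases. All three results require

$$\sum_{j=1}^n|a_{ij}|\le1,\qquad i=1,\ldots,n,\tag{1.3}$$

and the authors remark that contraction appears difficult to ensure otherwise.

Our purpose is to remove condition (1.3). Write $e$ for the vector of ones and $\sigma(\cdot)$ for spectral radius. For $\rho>0$ and $\kappa\ge1$, let $\mathcal H(\rho,\kappa)$ be the class of matrices $A$ such that

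$$|A|v\le\rho v\quad\text{for some }v\text{ with }e\le v\le\kappa e.\tag{1.4}$$

Condition (1.3) defines $\mathcal H(1,1)$. Membership in $\mathcal H(\rho,\kappa)$ implies $\sigma(|A|)\le\rho$. Conversely, if $\sigma(|A|)<\rho$, then Eq. (1.4) holds for some $\kappa$, with $v=(I-|A|/\rho)^{-1}e$. If $v$ were available, a change of variables would restore condition (1.3). However, finding $v$ is an $n$-dimensional problem of the same kind as the original one.

We show that $v$ is not needed. The results are as follows.

(a) *Contraction.* Given $\rho<\alpha<1$ and $\kappa$, put $\Delta=1-\rho/\alpha$. For every $A\in\mathcal H(\rho,\kappa)$, we generate exact independent samples from a distribution $\xi$ with $\|A\|_\xi\le\alpha$. The expected cost is at most $108\kappa/\Delta^3$ simulated transitions per sample. This is our main result, Prop. 4.

(b) *No prior bounds.* A variant that uses neither $\rho$ nor $\kappa$ has limiting frequencies $\xi$ with $\|A\|_\xi<1$ whenever $\sigma(|A|)<1$ (Prop. 5).

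(c) *Optimal dependence on $\kappa$.* When $\kappa$ is large relative to $(\alpha/\rho)^6$ and $n$ is large enough, any sampler with the guarantee in (a) must read at least order $(\rho/\alpha)^6\kappa/\Delta$ rows in the worst case (Prop. 6).

(d) *Optimal threshold.* If the bound 1 on $\sigma(|A|)$ is replaced by any larger number, order $n$ rows must be read in the worst case, merely to make Eq. (1.1) uniquely solvable for every $S$. This holds even under a promise that nearly uniform contracting weights exist (Prop. 7).

The lower bounds concern samplers that, like ours and those of [BeY07], access $A$ by rows and do not use $\Phi$. Our method returns to previously visited states, so it requires a simulator. It does not apply to a passively observed trajectory.

The *existence* of contracting weights when $\sigma(|A|)<1$ is classical (see Stoer and Witzgall [StW62], and Berman and Plemmons [BeP94]). The associated scalings can be computed in time nearly linear in the number of nonzero entries (Ahmadinejad et al. [AJS19]; see Liu, Sidford, and Tu [LST26] for parallel methods). Wu and Gleich [WuG16] obtain finite-variance Monte Carlo solvers under the same spectral condition, after a preprocessing step on the whole matrix. The sublinear-time solvers of [AKP19], [FLP25], and [KWY25] avoid global work, but they assume diagonal dominance and estimate components or linear functionals of $x^*$.

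Within approximate DP, emphatic and occupancy weightings give contraction or stability for substochastic matrices ([SMW16], [HTM16], [VaK25]). Example 1 shows that occupancy weighting can fail without condition (1.3). Kolter [Kol11] adjusts the weights to one given $\Phi$ through a matrix inequality. Sharper error bounds ([YuB10], [MPW20]) and convergence results for least squares methods [Yu12] take $\xi$ as given. We know of no earlier method that samples contracting weights throughout $\mathcal H(\rho,\kappa)$, $\rho<1$, at a cost independent of $n$.

Section 2 introduces the sampler and computes its output distribution. Section 3 proves (a) and (b), and Section 4 proves (c) and (d). Section 5 gives a finite-time bound for a temporal difference method, which also covers equations of optimal stopping type.

As for notation, a prime indicates transposition, and inequalities and absolute values of vectors and matrices are taken entry by entry. Matrix norms are induced norms, and $\|\cdot\|$ without a subscript is Euclidean. We write $M=|A|$ throughout.

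## 2. SIMULATION WITH BACKTRACKING

Let

$$m_i=\sum_{j=1}^nM_{ij},\qquad p_{ij}=\frac{M_{ij}}{m_i},$$

with the convention $p_{ii}=1$ if $m_i=0$. A *query* at state $i$ returns $m_i$, a fresh state $j$ drawn with probability $p_{ij}$, and the sign of $a_{ij}$. This is the kind of access needed to simulate the chain with restarts in Section 3 of [BeY07]. We also fix a positive distribution $q$ that can be sampled, such as the uniform one.

The basic routine is recursive, and has parameters $\beta>0$ and $\epsilon\in(0,1)$.

**Search$_\beta(i)$:**

(1) With probability $\epsilon$, return the state $i$. Otherwise go to step (2).

(2) With probability $\beta/(\beta+m_i)$, return "failure." Otherwise draw $j$ with probability $p_{ij}$ and call Search$_\beta(j)$. If that call returns a state, return the same state. If it fails, repeat step (2).

A call *succeeds* if it returns a state. Only the stack of unfinished calls is stored.

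The routine explores a branching process depth first, and stops at the first marked individual. Random walks that extend and retract a path are due to Berretti and Sokal [BeS85] and Sinclair and Jerrum [SiJ89]; see [RSS25] for a recent application. Branching has also been used for exact simulation of weighted paths [ACD12]. The feature that we exploit is that random stopping has exactly the effect of rescaling the rows of $M$.

**Proposition 1:** For any $A$, the routine terminates with probability 1. Let $y_i$ be the probability that Search$_\beta(i)$ succeeds, and define

$$W=\frac1\beta\,\mathrm{diag}(e-y)\,M.\tag{2.1}$$

(a) We have $\sigma(W)<1$, and Search$_\beta(i)$ returns $j$ with probability $\epsilon\big[(I-W)^{-1}\big]_{ij}$. In particular,

$$y=\epsilon(I-W)^{-1}e.\tag{2.2}$$

(b) The expected number of calls at recursion depth $t$ generated by Search$_\beta(i)$ is $(W^te)_i$.

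(c) Suppose that outermost calls are repeated until one succeeds, with a fixed argument or with independent random arguments. Then the total number of calls, at all depths, is geometric with mean $1/\epsilon$.

**Proof:** Each call starts with an independent coin of success probability $\epsilon$, and the first successful coin ends all unfinished calls. Between two consecutive calls, only finitely many calls can return failure. This proves termination and part (c).

Let $F_{ij}$ be the probability that Search$_\beta(i)$ returns $j$, so that $y=Fe$. One execution of step (2) at $i$ ends the call with failure with probability $\beta/(\beta+m_i)$. It ends the call with output $j$ with probability $(MF)_{ij}/(\beta+m_i)$. Its total probability of ending the call is therefore $(\beta+(My)_i)/(\beta+m_i)$. Summing over the repetitions of step (2), we obtain

$$1-y_i=\frac{(1-\epsilon)\beta}{\beta+(My)_i},\qquad F_{ij}=\epsilon I_{ij}+\frac{(1-\epsilon)(MF)_{ij}}{\beta+(My)_i}.$$

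Together these equations give $F=\epsilon I+WF$, and hence

$$y=\epsilon e+Wy.\tag{2.3}$$

Thus $y$ is positive and $Wy<y$. Since $W\ge0$, it follows that $\sigma(W)<1$, which proves part (a).

The expected number of executions of step (2) in a call at $i$ is $(1-\epsilon)(\beta+m_i)/(\beta+(My)_i)$. Each execution calls Search$_\beta(j)$ with probability $M_{ij}/(\beta+m_i)$. The expected number of direct calls with argument $j$ is therefore $W_{ij}$. Each of these calls uses fresh randomness, so part (b) follows by induction on $t$. **Q.E.D.**

The sampler uses the routine twice, with the same $\epsilon$ and two values $\beta_1,\beta_2$.

**Sampler$(\beta_1,\beta_2,\epsilon)$:** Repeat the following round independently until a state is accepted, and output that state.

(1) *Proposal.* Call Search$_{\beta_1}(i)$, each time with a fresh $i$ drawn from $q$, until a call succeeds. Let $j$ be the state returned.

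(2) *Test.* Call Search$_{\beta_2}(j)$ until a call succeeds. Accept $j$ if the successful coin was the one in step (1) of an outermost call.

For $k=1,2$, let $y^k$ and $W_k$ be the quantities of Prop. 1 for $\beta=\beta_k$. Define

$$G_k=(I-W_k)^{-1},\qquad u'=q'G_1,\qquad h=G_2e.\tag{2.4}$$

Since $u'=q'+u'W_1$ and $h=e+W_2h$, we have

$$u\ge q,\qquad h\ge e,\qquad u'W_1\le u',\qquad W_2h\le h.\tag{2.5}$$

**Proposition 2:** For any $A$, the sampler terminates with probability 1, and its output has the distribution

$$\xi_j=\frac1Z\,\frac{u_j}{h_j},\qquad Z=\sum_{i=1}^n\frac{u_i}{h_i}.\tag{2.6}$$

The expected total number of calls is at most

$$\frac2\epsilon\cdot\frac{u'h}{u'e}.\tag{2.7}$$

Each call accounts for at most two queries and one sample from $q$.

**Proof:** By Prop. 1(a), the proposal is $j$ with probability $u_j/u'e$. Given $j$, the test accepts with probability $\epsilon/y^2_j$, which equals $1/h_j$ by Eq. (2.2). This yields Eq. (2.6), and shows that a round ends in acceptance with probability $Z/u'e$.

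The Cauchy-Schwarz inequality gives $(u'e)^2\le Z\,u'h$, so the expected number of rounds is at most $u'h/u'e$. By Prop. 1(c), a round makes $2/\epsilon$ calls on average. Wald's identity now gives the bound (2.7).

Finally, a call needs one query for its row sum, and its argument is produced by one query or one sample from $q$. **Q.E.D.**

## 3. CONTRACTION PROPERTIES

The ratio form (2.6) is the one required by the classical Schur test, whose short proof we include.

**Proposition 3:** Let $u,h$ be positive vectors with $u'M\le c_1u'$ and $Mh\le c_2h$, and let $\xi_i$ be proportional to $u_i/h_i$. Then

$$\|A\|_\xi\le\|M\|_\xi\le\sqrt{c_1c_2}.$$

**Proof:** The first inequality follows from $|Az|\le M|z|$. For the second, the Cauchy-Schwarz inequality gives

$$\sum_i\frac{u_i}{h_i}(Mz)_i^2\le\sum_i\frac{u_i}{h_i}(Mh)_i\sum_jM_{ij}\frac{z_j^2}{h_j}\le c_2\sum_j(u'M)_j\frac{z_j^2}{h_j}\le c_1c_2\sum_j\frac{u_j}{h_j}z_j^2.$$

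**Q.E.D.**

Two choices remain. We take $\epsilon$ small enough that the rescaling in Eq. (2.1) is slight. We also take $\beta_2$ a little larger than $\beta_1$, which gives a bound on the number of rounds that does not involve $\kappa$.

**Proposition 4:** Let $A\in\mathcal H(\rho,\kappa)$ and $\alpha>\rho$. Set

$$\Delta=1-\frac\rho\alpha,\qquad\delta=\frac\Delta3,\qquad\epsilon=\frac{\delta^2}{\kappa},\qquad\beta_1=\frac{\rho}{1-\delta},\qquad\beta_2=\frac{\rho}{(1-\delta)^3},$$

and let $\xi$ be the output distribution of the sampler.

(a) We have $\|A\|_\xi\le\alpha$. Hence, if $\alpha<1$, then $T$ and $\Pi T$ are contractions of modulus $\alpha$ with respect to $\|\cdot\|_\xi$, for every $b$ and $S$, and the bound (1.2) holds.

(b) We have $\xi\ge\big(\Delta/(3\kappa)\big)^2q$.

(c) The expected number of queries per output is at most $108\,\kappa/\Delta^3$. The expected maximum number of states on the stack is $O\big(\Delta^{-1}\log(2\kappa/\Delta)\big)$.

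**Proof:** (a) Let $v$ satisfy Eq. (1.4). For $k=1,2$, we have $W_k\le M/\beta_k\le(1-\delta)M/\rho$. Therefore

$$W_k^te\le W_k^tv\le(1-\delta)^t\kappa e,\qquad G_ke\le\frac\kappa\delta\,e.\tag{3.1}$$

By Eq. (2.2) and the choice of $\epsilon$, we obtain $y^k\le\delta e$. Equation (2.1) then gives

$$\frac{1-\delta}{\beta_k}M\le W_k\le\frac1{\beta_k}M.\tag{3.2}$$

Combining the left inequality with Eq. (2.5), we find

$$u'M\le\frac{\rho}{(1-\delta)^2}\,u',\qquad Mh\le\frac{\rho}{(1-\delta)^4}\,h.\tag{3.3}$$

By Prop. 3,

$$\|A\|_\xi\le\frac{\rho}{(1-\delta)^3}\le\frac{\rho}{1-3\delta}=\alpha.$$

The projection $\Pi$ is nonexpansive, so $\Pi T$ has the same modulus. For $\alpha<1$, we have $\Pi x^*-\Phi r^*=\Pi T(x^*)-\Pi T(\Phi r^*)$, and orthogonality gives

$$\|x^*-\Phi r^*\|_\xi^2\le\|x^*-\Pi x^*\|_\xi^2+\alpha^2\|x^*-\Phi r^*\|_\xi^2.$$

This is Eq. (1.2).

(b) By Eqs. (2.5) and (3.1), we have $u\ge q$, $h\le(\kappa/\delta)e$, and $Z\le u'e=q'G_1e\le\kappa/\delta$. Substituting in Eq. (2.6) proves the claim.

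(c) Equation (3.2) yields

$$W_2\le\frac{M}{\beta_2}=(1-\delta)^2\frac{M}{\beta_1}\le(1-\delta)W_1.$$

Since $G_1W_1^t\le G_1$ for all $t$, it follows that

$$G_1G_2\le\sum_{t=0}^\infty(1-\delta)^tG_1W_1^t\le\frac1\delta G_1.$$

Hence $u'h\le u'e/\delta$. By Prop. 2, the expected number of calls is at most $2\kappa/\delta^3=54\kappa/\Delta^3$, which gives the query bound.

The same number bounds the expected number of outermost calls. Each of these uses fresh randomness. By Prop. 1(b) and Eq. (3.1), the expected number of calls at depth $t$ in the entire run is thus at most $2\kappa^2\delta^{-3}(1-\delta)^t$. The expected maximum stack size is therefore at most

$$\sum_{t=0}^\infty\min\big\{1,\,2\kappa^2\delta^{-3}(1-\delta)^t\big\}\le\frac{2+\log(2\kappa^2\delta^{-3})}{\delta}.$$

**Q.E.D.**

Part (b) ensures that contraction is not obtained by ignoring the states of interest. For $\alpha<1$, it turns Eq. (1.2) into a bound in which $\xi$ does not appear:

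$$\|x^*-\Phi r^*\|_q\le\frac{3\kappa}{\Delta\sqrt{1-\alpha^2}}\,\min_r\|x^*-\Phi r\|_\infty.$$

For a given $A$, every modulus above $\sigma(|A|)$ can be obtained with suitable $\rho$ and $\kappa$. When $A\ge0$, no norm gives a modulus below this value.

### A Variant Without Prior Bounds

The convergence results of [BeY07] use only the limiting frequencies of the simulation. For that purpose, we may dispense with $\rho$ and $\kappa$ by letting $\epsilon$ tend to 0, as slowly as we wish.

**Proposition 5:** Let $\epsilon_k\in(0,1)$ tend to 0, and let $i_k$, $k=0,1,\ldots$, be independent outputs of Sampler$(1,1,\epsilon_k)$. In each of the following cases, the empirical distribution of the states $i_k$ converges with probability 1 to a positive distribution $\xi$ with the stated property.

(a) If $\sigma(M)<1$, then $\|A\|_\xi\le\sqrt{1-1/H}<1$, where $H=\|(I-M)^{-1}\|_\infty$. The expected number of queries for $i_k$ is at most $4H/\epsilon_k$.

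(b) If $\sigma(M)=1$ and $M$ is irreducible, then $\|A\|_\xi\le1$. If in addition $I-\Pi A$ is invertible, then $\Pi\big((1-\gamma)I+\gamma T\big)$ is a contraction with respect to $\|\cdot\|_\xi$ for every $\gamma\in(0,1)$.

**Proof:** Here $W_1=W_2=W\le M$. By the strong law for bounded independent random variables, the empirical distribution converges to $\xi$ if the distribution (2.6) converges to $\xi$ as $\epsilon\to0$.

(a) Equation (2.2) gives $y\le\epsilon He$, so $W\to M$. Thus

$$u'\to\bar u'=q'(I-M)^{-1},\qquad h\to\bar h=(I-M)^{-1}e.$$

These limits are positive, and satisfy $\bar u'M\le\bar u'$ and $M\bar h=\bar h-e\le(1-1/H)\bar h$. Proposition 3 gives the norm bound. The cost bound follows from Prop. 2 and $h\le He$.

(b) Let $\bar u$ and $\bar h$ be the positive left and right Perron vectors of $M$, each normalized to have sum 1. Equation (2.3) reads $y_i=\epsilon+(1-y_i)(My)_i$. Multiplying by $\bar u_i$, summing over $i$, and using $\bar u'M=\bar u'$, we get

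$$\sum_i\bar u_iy_i(My)_i=\epsilon.$$

Since $(My)_i\ge y_i-\epsilon$ and $y_i\le1$, we obtain $\sum_i\bar u_iy_i^2\le2\epsilon$. So again $y\to0$ and $W\to M$.

By Eq. (2.5), any limit point $\tilde u$ of $u/u'e$ satisfies $\tilde u'M\le\tilde u'$. Multiplication by $\bar h>0$ shows that equality holds, so $\tilde u=\bar u$. In the same way, $h/e'h\to\bar h$. Hence the distribution (2.6) converges to the one proportional to $\bar u_i/\bar h_i$, and Prop. 3 gives $\|A\|_\xi\le1$.

The last assertion follows as in Prop. 3 of [BeY07]. For $z\ne0$,

$$\|(1-\gamma)z+\gamma\Pi Az\|_\xi^2\le\|z\|_\xi^2-\gamma(1-\gamma)\|z-\Pi Az\|_\xi^2<\|z\|_\xi^2.$$

Compactness of the unit sphere and nonexpansiveness of $\Pi$ complete the proof. **Q.E.D.**

To use these results, draw for each sampled state $i_k$ a successor $j_k$ with probabilities $p_{i_kj}$. Let $\phi(i)'$ be the $i$th row of $\Phi$, and form

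$$r_{t+1}=\Big(\sum_{k=0}^t\phi(i_k)\phi(i_k)'\Big)^{-1}\sum_{k=0}^t\phi(i_k)\Big(m_{i_k}\,\mathrm{sgn}(a_{i_kj_k})\,\phi(j_k)'r_t+b_{i_k}\Big),$$

starting once the inverse exists. This is the approximate Jacobi method of [BeY07]. By the strong law, its coefficients converge to those of the iteration $\Phi r_{t+1}=\Pi T(\Phi r_t)$. Under Prop. 4 with $\alpha<1$, or under Prop. 5(a), that iteration is a contraction, so $r_t\to r^*$ with probability 1.

The hypotheses of Props. 1 and 2 of [BeY07] imply $\sigma(M)<1$, so Prop. 5(a) covers them. Under the hypotheses of their Prop. 3, $M$ is block diagonal over the recurrent classes of $P$, and each block falls under Prop. 5(a) or 5(b). When condition (1.3) holds, however, their chain is cheaper to simulate than ours.

**Example 1: (The Need for the Test)**

Let

$$A=\begin{pmatrix}0&8\\1/32&0\end{pmatrix},\qquad\Phi=\begin{pmatrix}3\\1\end{pmatrix},\qquad q=\begin{pmatrix}1/2\\1/2\end{pmatrix}.$$

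Then $\sigma(|A|)=1/2$, and $\Pi A$ acts on $S$ as multiplication by

$$\frac{24\xi_1+(3/32)\xi_2}{9\xi_1+\xi_2}.$$

The invariant distribution of the chain $(p_{ij})$ is uniform, and gives the factor $771/320$. The occupancy weights $q'(I-A)^{-1}$ are proportional to $(33,288)$, and give the factor $7/5$. The projected iteration is unstable in both cases. The limiting weights of Prop. 5 are proportional to $(121,9216)$, and give $\|A\|_\xi=11/12$.

**Example 2: (Generalized Diagonal Dominance)**

Consider a system $Cx=d$ with nonzero diagonal entries, and suppose that

$$\sum_{j\ne i}|c_{ij}|v_j\le\rho\,|c_{ii}|v_i,\qquad i=1,\ldots,n,$$

for some $\rho<1$ and $v>0$. The matrices $C$ with this property are the nonsingular H-matrices [BeP94]. The Jacobi matrix $A=I-\mathrm{diag}(C)^{-1}C$ belongs to $\mathcal H(\rho,\kappa)$ with $\kappa=\max_iv_i/\min_iv_i$. Propositions 4 and 5 therefore apply without knowledge of $v$.

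**Example 3: (Discount Factors That May Exceed One)**

Let $A=\mathrm{diag}(g)P$, where $P$ is a transition matrix and $0\le g_i\le\bar g$, possibly with $\bar g>1$. Such models arise with state-dependent interest rates (Stachurski and Zhang [StZ21]). Suppose that discounting prevails over $l$ periods, in the sense that $A^le\le\rho^le$ with $\rho<1$. Then $v=\sum_{t<l}(A/\rho)^te$ satisfies Eq. (1.4) with $\kappa=\sum_{t<l}(\bar g/\rho)^t$, whatever the number of states.

## 4. LOWER BOUNDS

In this section, a *row sampler* is any randomized algorithm that adaptively reads entire rows of $A$ and then outputs a state. It may know the parameters of the matrix class, but it is not given $\Phi$. On each matrix of the class, it must terminate with probability 1 and have a positive output distribution $\xi$. Its *cost* is the supremum over the class of the expected number of rows read. A query of Section 2 can be answered by reading one row, so the bounds below also apply to that model.

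### Dependence on the Scaling Ratio

**Proposition 6:** Let $0<\rho<\alpha$, $\Delta=1-\rho/\alpha$, and $l=\lfloor1/\Delta\rfloor$. Let $\kappa\ge2$ be an integer, and let $n\ge\kappa l+1$. A row sampler that achieves $\|A\|_\xi\le\alpha$ for every nonnegative $n\times n$ matrix in $\mathcal H(\rho,\kappa)$ has cost at least

$$l\left(\frac{(\rho/\alpha)^6}{2400}\,\kappa-1\right).$$

**Proof:** Take a hub state $0$ and $\kappa$ paths, where path $j$ consists of the states $(j,1),\ldots,(j,l)$. Define $A^0$ by the following nonzero entries:

- $\rho/2$ from the hub to each state $(j,1)$;
- $\rho$ from $(j,k)$ to $(j,k+1)$, for $k<l$;
- $\rho/\kappa$ to the hub, from each $(j,l)$ and from each of the remaining $n-\kappa l-1$ states.

Equation (1.4) holds with $v_0=\kappa$ and all other components equal to 1.

For two distinct paths $J,\bar J$ and a position $p\le l$, form $A$ from $A^0$ by replacing row $(J,p)$. The new row has the single nonzero entry $\rho\kappa$, in column $(\bar J,1)$. Let $U=\{(J,1),\ldots,(J,p)\}$, and let $V$ consist of all other states except the hub. Then Eq. (1.4) holds for $A$, with $v_i=\kappa$ on $U\cup\{0\}$ and $v_i=1$ on $V$.

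We first show that path $\bar J$ must receive substantial probability. Put $\theta=(\rho/\alpha)^2$, and write $\xi_*$ for the probability of $(J,p)$. Applying $\|A\|_\xi\le\alpha$ to the coordinate vectors gives

$$\sum_i\xi_ia_{ij}^2\le\alpha^2\xi_j\qquad\text{for all }j.\tag{4.1}$$

Since $\log(1-\Delta)\ge-\Delta/(1-\Delta)$ and $l-1\le(1-\Delta)/\Delta$, we have $\theta^{l-1}\ge\exp(-2)>1/8$. By Eq. (4.1), along any unaltered segment of a path, each state has at least $1/8$ of the probability of each earlier state. Using also Eq. (4.1) for the columns $(J,1)$ and $0$, we obtain

$$\xi(U)\le8l\xi_*,\qquad\xi_0\le\frac{32}{\theta}\xi_*,\qquad\xi(V)\le\frac{8l\kappa^2}{\theta}\xi_0.$$

Adding these inequalities gives $1\le296\,l\kappa^2\xi_*/\theta^2$. Column $(\bar J,1)$ gives $\xi_{(\bar J,1)}\ge\theta\kappa^2\xi_*$. Therefore

$$\xi(\text{path }\bar J)\ge\frac l8\,\theta\kappa^2\xi_*\ge\frac{\theta^3}{2400}.\tag{4.2}$$

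Now let $t$ be the cost, and choose $(J,p,\bar J)$ uniformly at random subject to $J\ne\bar J$. Run the sampler on $A^0$ and on $A$ with the same random numbers. The runs agree unless the run on $A^0$ reads row $(J,p)$, which has probability at most $t/(\kappa l)$. The run on $A^0$ outputs a state of path $\bar J$ with probability at most $1/\kappa$. Hence Eq. (4.2) implies

$$\frac{\theta^3}{2400}\le\frac{t}{\kappa l}+\frac1\kappa.$$

**Q.E.D.**

For fixed $\rho<\alpha$, the best cost bound that is uniform in $n$ is thus of order exactly $\kappa$.

The order $\kappa^{-2}$ in Prop. 4(b) is also the best possible in a bound valid for all $q$. To see this, let $a_{12}=\rho\kappa$ be the only nonzero entry of $A$, and let $q_1=1/2$. Then $A\in\mathcal H(\rho,\kappa)$, and Eq. (4.1) forces $\xi_1/q_1\le2(\alpha/\rho)^2\kappa^{-2}$.

### The Spectral Threshold

Because of cancellations among signed entries, contracting weights may exist when $\sigma(|A|)>1$. We now show that they cannot in general be sampled at a cost independent of $n$.

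Let $\mathcal C_n(\rho,\tau,C)$ be the class of $n\times n$ matrices such that $|A|e\le\rho e$, and $\|A\|_{\xi^*}\le\tau$ for some distribution $\xi^*$ with $\max_i\xi_i^*\le C\min_i\xi_i^*$.

We use the following consequence of the strong convergence theorem of Bordenave and Collins [BoC19] and the norm formula of Akemann and Ostrand [AkO76]. *For fixed $m\ge2$, the Euclidean operator norm of the sum of $m$ independent uniform $N\times N$ permutation matrices, restricted to the orthogonal complement of $e$, converges in probability to $2\sqrt{m-1}$ as $N\to\infty$.*

**Proposition 7:** In each of the following cases, there is a constant $c>0$ such that, for all sufficiently large multiples $n$ of 3, a row sampler with the stated guarantee has cost at least $cn$.

(a) The parameters satisfy $0<\tau<\alpha<\rho$, and the guarantee is that $\|A\|_\xi\le\alpha$ for all $A\in\mathcal C_n\big(\rho,\tau,(\rho/\tau)^2\big)$.

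(b) The parameters satisfy $\rho>1$ and $\gamma=\min\{1,(\rho-1)/2\}$, and the guarantee is that $I-\Pi A$ is invertible for all one-dimensional $S$ and all $A\in\mathcal C_n(\rho,1-\gamma/2,36)$.

**Proof:** (a) Put $\eta=\sqrt{\tau/\rho}$, and fix an even integer $d\ge4$ with $3/\sqrt d\le\eta^3$. Divide the states into layers $I_1,I_2,I_3$ of size $N=n/3$, with layer indices taken modulo 3. The only nonzero blocks of $A$ are $\rho B_k$, with rows in $I_k$ and columns in $I_{k+1}$, where

$$B_k=\frac1d\,D_k\Big(\sum_{j=1}^d\omega_jQ_{kj}\Big)\bar D_k.$$

The $Q_{kj}$ are uniform permutation matrices, and $D_k,\bar D_k$ are diagonal matrices of uniform signs, all independent. Call a block *balanced* if $\omega_j=(-1)^j$, and *aligned* if $\omega_j=1$ for all $j$. Let $\mu_0$ be the law of $A$ when all blocks are balanced, and let $\mu_k$ be the law when only block $k$ is aligned. In all cases, $|A|e\le\rho e$ and $\|B_k\|\le1$.

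*The matrices belong to the class with probability $1-o(1)$.* For a balanced block, $\sum_j\omega_jQ_{kj}$ annihilates $e$ and is the difference of two sums of $d/2$ permutation matrices. By the quoted theorem, the block has norm at most $3/\sqrt d\le\eta^3$ with probability $1-o(1)$.

Let $\xi^*$ be uniform within layers, with masses on $I_{k+1},I_{k+2},I_k$ in the proportions $1:\eta^2:\eta^4$. Under either $\mu_0$ or $\mu_k$, with probability $1-o(1)$,

$$\|A\|_{\xi^*}=\rho\max_j\|B_j\|\sqrt{\frac{\xi^*(I_j)}{\xi^*(I_{j+1})}}\le\rho\eta^2=\tau.$$

The ratio of the largest to the smallest weight is $\eta^{-4}=(\rho/\tau)^2$, as required.

*The output must detect an aligned block.* Suppose that block $k$ is aligned. Let $z$ equal $D_ke$ on $I_k$, let $\bar z$ equal $\bar D_ke$ on $I_{k+1}$, and let both vanish elsewhere. Then $A\bar z=\rho z$. The guarantee therefore implies

$$\xi(I_k)\le\theta\,\xi(I_{k+1}),\tag{4.3}$$

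where now $\theta=(\alpha/\rho)^2<1$.

Let $\pi_j$ be the output law of the sampler when $A$ is drawn from $\mu_j$, with nontermination counted as an additional outcome. Choose $k$ to maximize $\pi_0(I_k)$. Then

$$\pi_0(I_k)-\theta\pi_0(I_{k+1})\ge\frac{1-\theta}{3}-o(1),\qquad\pi_k(I_k)-\theta\pi_k(I_{k+1})\le o(1).$$

Consequently, the total variation distance satisfies

$$d_{TV}(\pi_0,\pi_k)\ge\frac{1-\theta}{6}-o(1).\tag{4.4}$$

*Few rows cannot detect it.* We give the sampler extra information: on reading a row, it learns the column and the sign of each of the $d$ terms separately. The rows read in $I_k$ then determine a signed bipartite multigraph between $I_k$ and $I_{k+1}$.

If this graph is a forest, its edge signs are independent and uniform under both $\mu_0$ and $\mu_k$. Indeed, each edge sign is a fixed sign times the product of the uniform signs of its endpoints, and one may remove leaves one at a time. All other revealed data have the same law in the two cases.

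Thus every terminating run that reads at most $R$ rows and reveals a forest has the same probability under $\mu_0$ and $\mu_k$. If $t$ is the cost, Markov's inequality gives

$$d_{TV}(\pi_0,\pi_k)\le\frac tR+p_R+o(1),\tag{4.5}$$

where $p_R$ is the probability that the first $R$ distinct rows read in $I_k$ produce a cycle. Parallel edges count as a cycle, and shorter runs are padded with further rows.

At each new row, the permutations take independent values, uniform among their unused values, regardless of how the row was selected. So $p_R$ is the same as for $R$ fixed rows. A cycle through $g$ rows is specified by its rows, its $g$ columns, and two permutation indices for each row. There are at most $(RNd^2)^g$ specifications. For $R\le N/2$, each occurs with probability at most $(2/N)^{2g}$. Taking

$$R=\left\lfloor\frac{(1-\theta)N}{96d^2}\right\rfloor,$$

we get

$$p_R\le\sum_{g\ge1}\left(\frac{4d^2R}{N}\right)^g\le\frac{8d^2R}{N}\le\frac{1-\theta}{12}.$$

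Equations (4.4) and (4.5) now give $t\ge\big((1-\theta)/12-o(1)\big)R$, which is of order $n$.

(b) Let $\tilde A$ be the random matrix of part (a), constructed with 3 and $1/2$ in place of $\rho$ and $\tau$. Put $A=(1-\gamma)I+\gamma\tilde A$. Then $|A|e\le(1+2\gamma)e\le\rho e$, and $A\in\mathcal C_n(\rho,1-\gamma/2,36)$ with probability $1-o(1)$. Reading a row of $A$ is equivalent to reading a row of $\tilde A$.

If $S$ is spanned by $x\ne0$, then $I-\Pi A$ is invertible exactly when

$$\sum_i\xi_ix_i\big((I-\tilde A)x\big)_i\ne0.$$

The guarantee says that this quadratic form never vanishes on the connected set $\Re^n\setminus\{0\}$. It is positive at the coordinate vectors, because $\tilde A$ has zero diagonal. Hence it is positive definite.

If block $k$ is aligned, the value of the form at $x=\lambda z+\bar\lambda\bar z$ is

$$\lambda^2\xi(I_k)-3\lambda\bar\lambda\,\xi(I_k)+\bar\lambda^2\xi(I_{k+1}),$$

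since $\tilde A\bar z=3z$ and $\tilde Az$ is supported on the third layer. Positive definiteness gives Eq. (4.3) with $\theta=4/9$. The rest of the proof of part (a) used the guarantee only through Eq. (4.3), so it applies unchanged. **Q.E.D.**

Propositions 4 and 7(a) exhibit a sharp transition. Any modulus above the bound $\rho$ on $|A|$ can be obtained at a cost independent of $n$. Any modulus below $\rho$ costs order $n$ in the worst case, even when much better weights are known to exist.

## 5. NONLINEAR EQUATIONS AND A FINITE-TIME BOUND

Consider now

$$T(x)=Af(x)+b,\qquad f(x)=\big(f_1(x_1),\ldots,f_n(x_n)\big)',$$

where each $f_i:\Re\to\Re$ is nonexpansive. The identity $f$ gives the linear case, and $f_i(x_i)=\min\{c_i,x_i\}$ gives optimal stopping (see [TsV99] and Section 7 of [BeY07]). Since $f$ is nonexpansive in $\|\cdot\|_\xi$, Prop. 4(a) and the bound (1.2) hold for this $T$, with the same proofs. In particular, they cover optimal stopping with the discount factors of Example 3.

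Large row sums could cause large simulation noise. We show that the weights (2.6) control this noise as well.

In the setting of Prop. 4, let $L=\lceil3\kappa/\Delta\rceil$. At iteration $t$, draw a fresh state $i_t$ with the sampler, and draw $L$ independent successors $j_{t,1},\ldots,j_{t,L}$ with probabilities $p_{i_tj}$. For $z\in\Re^n$, put

$$Y_t(z)=\frac{m_{i_t}}{L}\sum_{l=1}^L\mathrm{sgn}(a_{i_tj_{t,l}})\,z_{j_{t,l}}.$$

The temporal difference iteration is

$$r_{t+1}=r_t+\gamma\,\phi(i_t)\Big(b_{i_t}+Y_t\big(f(\Phi r_t)\big)-\phi(i_t)'r_t\Big).\tag{5.1}$$

An iteration uses $O(\kappa/\Delta^3)$ expected queries and at most $L+1$ rows of $\Phi$.

**Proposition 8:** Let the assumptions of Prop. 4 hold with $\alpha<1$. Suppose that $\|\phi(i)\|\le1$ for all $i$, and that $0<\gamma\le(1-\alpha)/10$. Then the average $\bar r_t=t^{-1}\sum_{k<t}r_k$ satisfies

$$E\,\|\Phi\bar r_t-\Phi r^*\|_\xi^2\le\frac{\|r_0-r^*\|^2}{\gamma(1-\alpha)t}+\frac{2\gamma\nu^2}{1-\alpha},$$

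where $\nu^2=\|T(\Phi r^*)-\Phi r^*\|_\xi^2+\|f(\Phi r^*)\|_\xi^2$.

**Proof:** Let $c_1,c_2$ be the two constants in Eq. (3.3), so that $c_1c_2\le\alpha^2<1$. Since $h\ge e$, we have $m_i\le(Mh)_i\le c_2h_i$. By Eqs. (2.6), (3.1), and (3.3),

$$\sum_i\xi_im_iM_{ij}\le\frac{c_2}{Z}(u'M)_j\le c_1c_2h_j\xi_j\le L\xi_j.$$

Given $i_t=i$, the variable $Y_t(z)$ has mean $(Az)_i$ and variance at most $(m_i/L)\sum_jM_{ij}z_j^2$. Therefore

$$E\big(Y_t(z)-(Az)_{i_t}\big)^2\le\|z\|_\xi^2.\tag{5.2}$$

With this estimate, we can follow the argument of Bhandari, Russo, and Singal [BRS21]. Write Eq. (5.1) as $r_{t+1}=r_t+\gamma g_t(r_t)$, and put $D(r)=\|\Phi(r-r^*)\|_\xi^2$. For fixed $r$,

$$Eg_t(r)=\Phi'\,\mathrm{diag}(\xi)\big(T(\Phi r)-\Phi r\big).$$

This vanishes at $r^*$, so the contraction property gives

$$(r-r^*)'Eg_t(r)\le-(1-\alpha)D(r).$$

Apply Eq. (5.2) to $z=f(\Phi r)-f(\Phi r^*)$, for which $\|z\|_\xi^2\le D(r)$. We obtain

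$$E\|g_t(r)-g_t(r^*)\|^2\le\|Az-\Phi(r-r^*)\|_\xi^2+\|z\|_\xi^2\le5D(r).$$

Applying Eq. (5.2) to $f(\Phi r^*)$ similarly gives $E\|g_t(r^*)\|^2\le\nu^2$. Thus $E\|g_t(r)\|^2\le10D(r)+2\nu^2$.

The samples at iteration $t$ are independent of $r_t$, and $10\gamma\le1-\alpha$. Hence

$$E\|r_{t+1}-r^*\|^2\le E\|r_t-r^*\|^2-\gamma(1-\alpha)ED(r_t)+2\gamma^2\nu^2.$$

Summing over the iterations and using the convexity of $D$ proves the result. **Q.E.D.**

For a run of length $t$, the stepsize $\gamma=(1-\alpha)/(10\sqrt t)$ gives a mean squared error of order $t^{-1/2}$. The bound involves neither $n$ nor a mixing time.

## 6. CONCLUSIONS

Diagonal dominance is not needed to make a projected equation contractive by simulation. With backtracking, the condition $\sigma(|A|)<1$ suffices, and the scaling that certifies it need not be computed. Among row samplers that do not use the subspace, both this threshold and the linear dependence of the cost on $\kappa$ are the best possible.

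We have not determined the optimal dependence on $\Delta$: the upper bound is of order $\kappa/\Delta^3$, while the lower bound is of order $\kappa/\Delta$ for small $\Delta$ and large $\kappa$. Weights adapted to a particular $\Phi$, as in [Kol11], are not subject to our lower bounds, and their complexity beyond the threshold is not addressed here.
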